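\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\D}{\mathrm D}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\lalg}{\lambda_{\mathrm{ALG}}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\tr}{tr}

\title{Coupled Langevin Dynamics Achieves the Algorithmic Threshold for Tensor PCA without Annealing or Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In spherical tensor PCA, a unit vector in $\R^N$ must be recovered from its $k$-th tensor power corrupted by Gaussian noise, where $k\ge3$. Das and Schramm showed that Langevin dynamics solves this problem down to the algorithmic threshold $\lambda\asymp N^{(k-2)/4}$ if it is stopped, restarted from a statistic of its trajectory, and cooled. For odd $k$, Khoury shortened the first phase and ran it at constant temperature, but kept the restart. We remove the restart. A Langevin particle that is weakly attracted to a running average of its own path forms a time-homogeneous diffusion on two spheres, and we prove that this diffusion achieves strong recovery at the algorithmic threshold from a uniformly random start, for every $k\ge3$. It takes time $N^{(k-1)/2}$ for odd $k$. For even $k$ it takes time $N^{(k-1)/2}\log N$, improving on the previous bound $N^{2k+o(1)}$. The same guarantees hold for a reversible chain: fixed-temperature Langevin dynamics for $\lceil N^{k/4}\rceil$ replicas coupled to a common center.
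\end{abstract}

\tableofcontents

\section{Introduction}

In tensor principal components analysis (tensor PCA), introduced by Richard and Montanari~\cite{RM}, an unknown point $v$ of the unit sphere $S\subset\R^N$ is to be estimated from one symmetric tensor
\[
Y=\lambda\sqrt N\,v^{\otimes k}+G .
\]
Here $k\ge3$ is fixed, $\lambda$ is the signal strength, and $G$ is obtained by symmetrizing an array of independent standard Gaussians. Write $m(x)\doteq\ip vx$. An estimator $\hat x\in S$ achieves \emph{weak recovery} if $m(\hat x)$ is bounded below by a positive constant, and \emph{strong recovery} if $m(\hat x)\to1$. For even $k$, one uses $|m(\hat x)|$.

Spectral and sum-of-squares methods succeed in polynomial time above the \emph{algorithmic threshold} $\lalg\doteq N^{(k-2)/4}$~\cite{RM,HSS}, and no efficient method is expected to do polynomially better. Ben Arous, Gheissari and Jagannath~\cite{BGJ} studied Langevin dynamics for the Hamiltonian
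\[
H(x)\doteq N^{-1/2}\ip{Y}{x^{\otimes k}},\qquad x\in S .
\]
They proved recovery from a random start only above the much larger scale $N^{(k-2)/2}$, and conjectured failure below it.

Recent work closes this gap by processing the Langevin trajectory. Wei, Damian and Lee~\cite{WDL} showed that its time averages carry information about $v$ even while the particle stays near the equator $\{m\approx0\}$. Das and Schramm~\cite{DS1,DS2} obtained strong recovery from a single tensor for all $\lambda\gtrsim\lalg$. Their algorithms run the dynamics at a polynomially high temperature and compute the mean of the trajectory, or a top eigenvector of its second moment. They then restart from that direction at a constant temperature. For odd $k$, Khoury~\cite{Kh} showed that the first phase can be run at a small constant inverse temperature for time of order $N^{(k-1)/2}$. For $k=3$ he determined the optimal observation time $N^2/\lambda^4$. He also showed, for $k=3$, that the restart cannot simply be dropped: at small inverse temperature, the uninterrupted particle remains near the equator for any polynomial time.

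Thus each of these strong recovery guarantees involves an outside intervention. At a prescribed time the chain is stopped and moved to a distant point. This leaves the following question.

\begin{center}
\emph{Can a local Markov chain that is simply left to run, with no restart and no change of temperature, reach the algorithmic threshold from a cold start?}
\end{center}

We show that it can, for every tensor order, and that the chain can be taken to be reversible.

\subsection{Our Results}

Let $Q_x\doteq I-xx^\top$ and $\kappa\doteq1-1/N$. Our chain consists of $R\ge1$ Langevin particles, called \emph{replicas}, and a slowly moving \emph{center} to which they are weakly attracted.

\begin{center}
\fbox{\begin{minipage}{0.95\linewidth}
\textbf{Algorithm 1.} Coupled Spherical Langevin Dynamics

\smallskip
\textbf{Input:} Hamiltonian $H$, inverse temperature $\beta$, number of replicas $R$, coupling $h$, speed $\eps$, and center noise $\sigma$.

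\smallskip
Draw $X^1_0,\dots,X^R_0,W_0$ independently and uniformly from $S$. With independent Brownian motions $B^0,\dots,B^R$ in $\R^N$ and $\bar X_t\doteq R^{-1}\sum_iX^i_t$, run
\begin{align*}
dX^i_t&=\Bigl(Q_{X^i_t}\bigl(\beta\nabla H(X^i_t)+hW_t\bigr)-\tfrac\kappa2X^i_t\Bigr)dt+N^{-1/2}Q_{X^i_t}\,dB^i_t,\\
dW_t&=\Bigl(\eps\,Q_{W_t}\bar X_t-\tfrac{\kappa\sigma^2}2W_t\Bigr)dt+\sigma N^{-1/2}Q_{W_t}\,dB^0_t .
\end{align*}
\textbf{Output:} the current position of any replica, or of the center.
\end{minipage}}
\end{center}

All coordinates stay on $S$. When $h=0$, the process $\sqrt NX^i_t$ is the spherical Langevin dynamics of~\cite{DS2,Kh}, with the same inverse temperature and the same unit of time. Throughout the paper we take
\[
h\doteq N^{-1/4},\qquad \eps\doteq h^{k-1}=N^{-(k-1)/4}.
\]

The simplest case is $R=1$ and $\sigma=0$. Then $W_t$ is the direction of a weighted running average of the path, namely of $W_0+\eps\int_0^te^{\Lambda_u}X^1_u\,du$ with $\Lambda_t=\eps\int_0^t\ip{X^1_u}{W_u}\,du$.

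\begin{theorem}[Informal]\label{thm:one}
Let $k\ge3$ and $\lambda\gtrsim\lalg$. Run Algorithm~1 with $R=1$, $\sigma=0$ and a suitable $\beta\asymp\lalg/\lambda$.
\begin{enumerate}
\item If $k$ is odd, it achieves strong recovery by time $N^{(k-1)/2}$, except with probability $e^{-\Omega(\sqrt N)}$.
\item If $k$ is even and $\log N\le\ell\le\sqrt N$, it achieves strong recovery by time $\ell N^{(k-1)/2}$, except with probability $e^{-\ell}+e^{-\Omega(\sqrt N)}$.
\end{enumerate}
In both cases, recovery persists over any polynomial time horizon.
\end{theorem}

A different choice of parameters gives a reversible chain. Put
\[
\mathcal H(x^1,\dots,x^R,w)\doteq\sum_{i=1}^R\bigl(\beta H(x^i)+h\ip{x^i}{w}\bigr).
\]
If $\sigma^2=\eps/(hR)$, then the generator of Algorithm~1 is, in terms of spherical gradients and Laplacians,
\[
\sum_{i}\Bigl(\tfrac1{2N}\Delta_{x^i}+\ip{\nabla_{x^i}\mathcal H}{\nabla_{x^i}}\Bigr)+\sigma^2\Bigl(\tfrac1{2N}\Delta_w+\ip{\nabla_w\mathcal H}{\nabla_w}\Bigr).
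\]
This is ordinary Langevin dynamics on a product of spheres, the last of which has radius $1/\sigma$. It is reversible for the Gibbs measure proportional to $e^{2N\mathcal H}$.

\begin{theorem}[Informal]\label{thm:rev}
The guarantees of Theorem~\ref{thm:one} also hold for the reversible Langevin dynamics obtained by taking $R=\lceil N^{k/4}\rceil$ and $\sigma^2=\eps/(hR)$.
\end{theorem}

Both results are special cases of Theorem~\ref{thm:main}, which allows any polynomial $R$ and any $\sigma\in[0,\eps]$. The table compares the guarantees when $\lambda$ is a large constant multiple of $\lalg$.

\begin{center}
\begin{tabular}{lcccc}
\toprule
& Order $k$ & Restart & Initial $\beta$ & Time\\
\midrule
Das--Schramm \cite[Theorem 6.1]{DS2} & odd & yes & $N^{-\Theta(1)}$ & $N^{2k-2+o(1)}$\\
Das--Schramm \cite[Theorem 7.1]{DS2} & any & yes & $N^{-\Theta(1)}$ & $N^{2k+o(1)}$\\
Khoury \cite[Theorem 3.1]{Kh} & odd & yes & constant & $O(N^{(k-1)/2})$\\
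Theorem~\ref{thm:main} & odd & no & constant & $N^{(k-1)/2}$\\
Theorem~\ref{thm:main} & even & no & constant & $N^{(k-1)/2}\log N$\\
\bottomrule
\end{tabular}
\end{center}

For even $k$ we know of no earlier improvement on the time in~\cite{DS2}. Our algorithm also needs no second moment or eigenvector computation. For odd $k$ it attains Khoury's time, which was proved with failure probability $o(1)$, together with a stretched exponential failure probability as in~\cite{DS2}.

\begin{remark}
We need $\beta$ to be small and $\beta\lambda$ to be of order $\lalg$, so $\lambda$ must be known up to a constant factor. Our time bound does not decrease as $\lambda$ grows past $\lalg$, whereas Khoury's does. We prove no lower bound for Algorithm~1.
\end{remark}

Coupling replicas to a center is a known algorithmic idea. It appears in the robust ensemble of Baldassi et al.~\cite{Bal}, in elastic averaging~\cite{ZCL}, and in Entropy-SGD~\cite{Ent}. Chaudhari et al.~\cite{Deep} used homogenization to explain that the center follows a smoothed landscape. The benefit of smoothing for tensor PCA and related models was found in~\cite{ADGM,BCR,DNGL}, and our coupling $h=N^{-1/4}$ corresponds to the smoothing scale of~\cite{DNGL}. Our contribution is the proof that the coupled chain reaches the threshold on a single fixed tensor, within the times above.

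\subsection*{Organization}

Section~\ref{sec:sketch} outlines the argument, and Section~\ref{sec:prelim} collects conventions and standard tools. Section~\ref{sec:gibbs} studies the Gibbs measure of the noise in a weak external field. Section~\ref{sec:scales} uses it to separate the motion of the center from that of the replicas. We prove weak recovery in Section~\ref{sec:weak} and strong recovery in Section~\ref{sec:strong}.

\section{Proof Sketch}\label{sec:sketch}

This section is heuristic and is not used in the proofs. Write $K\doteq\beta\lambda/\lalg$, which will be a large constant.

\subsection{The Center Sees a Smoothed Signal}

The replicas relax in time $O(1)$, during which the center barely moves. If the center is at $w$, a replica near the equator has mean close to $2hw$, and its correlation is approximately $2hm(w)+N^{-1/2}\mathsf g$ with $\mathsf g$ standard Gaussian. The signal shifts this mean along $v$, and the center integrates the shift. The resulting drift of $m=m(W)$ is of order
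\[
K\eps h\,\E(2m+h\mathsf g)^{k-1}\asymp
\begin{cases}
K\eps h\,(h+|m|)^{k-1},&k\text{ odd},\\
K\eps h\,m\,(h+|m|)^{k-2},&k\text{ even}.
\end{cases}
\]
In both cases its size is at least of order $K\eps^2|m|$. This suggests that the center leaves the equator on the time scale $\eps^{-2}=N^{(k-1)/2}$.

\subsection{Controlling the Disorder via the Free Energy}

For this prediction to hold, every other force on the center must be $O(\eps^2)$. In particular, the Gibbs mean of the noise in the field $hw$ must be parallel to $w$ up to an error $O(h^{k-1})$. Since $W$ depends on the disorder, we need this for all $w$ at once. Section~\ref{sec:gibbs} proves it without a high temperature expansion. Gaussian concentration shows that the free energy is within $O(h^k)$ of a radial function of the field. Its $k$-th derivative is bounded, and interpolation controls the derivatives in between.

Following Das and Schramm~\cite{DS2}, we handle time averages with a Poisson equation. Ours is solved for the Langevin generator in a variable field, as in classical averaging theory~\cite{PV}. Adding the solution to $W$ gives a process with coefficients that are Lipschitz on the time scale $\eps^{-2}$, plus a signal term nearly parallel to $v$.

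\subsection{Leaving the Equator}

For odd $k$, the signal always pushes toward $v$. We compare the system with a copy that has no signal, whose center stays near the equator by rotation invariance. Null comparisons of this kind appear in~\cite{DS2} through a change of measure, and in~\cite{Kh} through a coupling.

For even $k$, the equator is unstable and no direction is preferred. We run two copies of the true system with the same noise and with centers displaced along $v$. Their separation grows exponentially while both are near the equator, so both can stay there only if they start extremely close. This adapts the coupling argument for escaping saddle points of Jin et al.~\cite{Jin}.

\subsection{From Weak to Strong Recovery}

Once $m(W)$ is a small constant, the signal dominates in the worst case and carries $m(W)$ to $1/2$. By then the field $hW$ has lifted each replica to correlation of order $N^{-1/4}$. This is the correlation supplied by the restart in~\cite{DS2,Kh}. From there the replicas climb to $v$ on their own, and the center follows.

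\section{Notation and Preliminaries}\label{sec:prelim}

We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm of a matrix or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. On $S$ we have $\|Q_x-Q_y\|_F\le2|x-y|$. The uniform measure on $S$ is $\pi$, and $\av_i$ denotes the average over $i\in\{1,\dots,R\}$.

\subsection{Parameters and Conventions}\label{sec:params}

Write $H=\lambda m^k+U$, where $U(x)\doteq N^{-1/2}\ip G{x^{\otimes k}}$. With $K=\beta\lambda h^{k-2}$, we have
\[
\beta\nabla H(x)=s(x)v+\beta\nabla U(x),\qquad s(x)\doteq kKh\,\bigl(m(x)/h\bigr)^{k-1}.
\]
We use the relations $N^{-1/2}=h^2$, $Nh^2=\sqrt N$ and $\eps\le h^2$ without comment.

The constants $c,C>0$, and those in $O(\cdot)$, depend only on $k$. The other constants are chosen in this order:
\begin{enumerate}
\item a small $\delta\le1/10$ and a large $K_0$, depending only on $k$;
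\item an arbitrary $K_1\ge K_0$;
\item $\rho\in(0,\delta]$ such that $k^2K_1(3\rho)^{k-2}\le\delta$;
\item $\beta_*>0$, small in terms of all of the above.
\end{enumerate}
We fix $q\ge k$ and assume from now on that
\[
0<\beta\le\beta_*,\qquad K_0\le K\le K_1,\qquad 0\le\sigma\le\eps,\qquad R\le T\doteq N^q,
\]
and that $N$ is large in terms of $k,K_1,q$. The choice of $\rho$ ensures that
\begin{equation}\label{eq:small}
\text{on }\{|m|\le3\rho h\},\quad |s|\le\delta\rho h\quad\text{and $s$ is a $\delta$-Lipschitz function of $m$.}
\end{equation}
An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c'\sqrt N}$, where $c'>0$ depends only on $k$ and $K_1$. We freely intersect polynomially many such events.

\subsection{Martingale Estimates}

The \emph{noise rate} of a continuous semimartingale in Euclidean space is $\frac d{dt}\tr\langle M\rangle_t$, where $M$ is its martingale part. If a bound on the noise rate holds only on a progressively measurable set of times, we apply the next lemma to the integral of the indicator of that set against $M$.

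\begin{lemma}\label{lem:mart}
Let $M$ be a continuous local martingale in a Euclidean space, with $M_0=0$ and noise rate at most $\nu$. Let $a,b>0$.
\begin{enumerate}
\item[(a)] For every $t>0$, we have $\Prb[\sup_{u\le t}|M_u|\ge a]\le2e^{-a^2/(2\nu t)}$.
\item[(b)] With probability at least $1-2(1+Tb/a)e^{-ab/(18\nu)}$, we have $|M_t-M_u|\le a+b(t-u)$ for all $0\le u\le t\le T$.
\item[(c)] On the event in (b) with $b=a$, we have $|\int_0^te^{-\theta(t-u)}dM_u|\le7a$ for $t\le T$ and $\theta\in\{\frac14,\frac12\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The Hessian of $\cosh(\gamma|x|)$ is at most $\gamma^2\cosh(\gamma|x|)I$. Hence $\cosh(\gamma|M_u|)e^{-\gamma^2\nu u/2}$ is a supermartingale, and $\gamma=a/(\nu t)$ gives (a). For (b), cut time into intervals of length $a/b$, apply (a) with $a/3$ on each, and add up the increments. The integral in (c) equals $e^{-\theta t}M_t+\theta\int_0^te^{-\theta(t-u)}(M_t-M_u)\,du$, whose norm is at most $2a+(1+1/\theta)a$.
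\end{proof}

\begin{lemma}[Positive drift]\label{lem:ratchet}
Let $y$ be a real continuous semimartingale, let $E$ be a progressively measurable set of times, and let $y_+>y_-+1$. Suppose that $y$ has drift at least $2b>0$ and noise rate at most $\nu$ whenever $t\in E$ and $y_t\in[y_-,y_+]$. With probability at least $1-2(1+Tb)e^{-b/(18\nu)}$, every interval $[u,t]\subset E\cap[0,T]$ with $y_u>y_-+1$ satisfies
\[
y_t\ge\min\{y_u+b(t-u),\,y_+\}-1 .
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:mart}(b) with $a=1$. Then $y_{t'}-y_{u'}\ge b(t'-u')-1$ on every subinterval $[u',t']$ on which $y$ stays in $[y_-,y_+]$. In particular, $y$ cannot descend to $y_-$ during $[u,t]$. If $y<y_+$ throughout, take $[u',t']=[u,t]$. Otherwise, either $y_t\ge y_+$, or we take $u'$ to be the last visit to $y_+$ and $t'=t$.
\end{proof}

When we apply this lemma to a logarithm, we modify the logarithm smoothly and monotonically away from the relevant interval, so that it has no singularity.

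\subsection{Concentration and Interpolation}

The unit ball of $\R^N$ has a $\theta$-net of size at most $(1+2/\theta)^N$, and so does $S$. A rotation invariant random vector $V$ with $|V|\le1$ satisfies
\begin{equation}\label{eq:cap}
\Prb[|\ip vV|\ge a]\le2e^{-Na^2/2}.
\end{equation}

The tensor $G$ is a standard Gaussian vector in the Euclidean space of symmetric tensors. By a net argument, for a suitable $C$ the set $\mathcal K\doteq\{G:\|G\|\le C\sqrt N\}$ has probability at least $1-e^{-N}$. This set is convex and rotation invariant. For $G\in\mathcal K$, all derivatives of $U$ have operator norm $O(1)$ on the unit ball.

Caffarelli's theorem~\cite{Caf} implies that a standard Gaussian conditioned on a convex set is the image of a standard Gaussian under a $1$-Lipschitz map. The Maurey--Pisier inequality~\cite{Pis} gives $\|f-\E f\|_{L^p}\le C\sqrt p\,\||\nabla f|\|_{L^p}$ for Lipschitz functions of a standard Gaussian and $p\ge2$. Together they show that, for $G$ conditioned on $\mathcal K$ and smooth $f$,
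\begin{equation}\label{eq:moment}
\|f(G)-\E f(G)\|_{L^p}\le C\sqrt p\,\bigl\||\nabla f(G)|\bigr\|_{L^p},\qquad p\ge2 .
\end{equation}

We also need a dimension-free form of the Landau--Kolmogorov inequality.

\begin{lemma}[Interpolation]\label{lem:interp}
If $f$ is $C^k$ on the ball $\{|z|\le r\}\subset\R^N$ and $j\le k$, then
\[
\sup\|\D^jf\|\le Cr^{-j}\bigl(\sup|f|+r^k\sup\|\D^kf\|\bigr),
\]
with all suprema taken over that ball.
\end{lemma}

\begin{proof}
Rescale so that $r=1$ and the bracket is at most $1$. The Taylor polynomial of degree $k-1$ at the origin is then bounded by $1$ on the ball. Restrict it to lines through the origin. Equivalence of norms on univariate polynomials gives $|\D^lf(0)[e,\dots,e]|\le C$ for unit $e$ and $l<k$. Polarization gives $\|\D^lf(0)\|\le C$, and Taylor's theorem for $\D^jf$ extends the bound to the ball.
\end{proof}

\section{The Gibbs Measure of the Noise in a Weak Field}\label{sec:gibbs}

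Let $G\in\mathcal K$, let $z_0>0$ be a small constant depending only on $k$, and assume $\beta_*\le z_0$. For a field $z\in\R^N$ with $|z|\le z_0$, consider the dynamics without signal,
\begin{equation}\label{eq:frozen}
dX_t=\bigl(\alpha(X_t,z)-\tfrac\kappa2X_t\bigr)dt+N^{-1/2}Q_{X_t}\,dB_t,\qquad \alpha(x,z)\doteq Q_x\bigl(\beta\nabla U(x)+z\bigr).
\end{equation}
Denote its generator by $\mathcal L_z$. Its stationary law is $\mu_z\propto e^{2N(\beta U(x)+\ip zx)}\pi(dx)$. We write $\bar\mu(z)$ for the mean of $\mu_z$, and
\[
g(w)\doteq Q_w\,\bar\mu(hw),\qquad w\in S,
\]
for the part of the mean that is transverse to the field. The goal of this section is the following estimate.

\begin{theorem}[Uniform Response to a Weak Field]\label{thm:field}
With probability at least $1-2e^{-N}$, we have $G\in\mathcal K$ and, for all $w,w'\in S$,
\[
|g(w)|\le C\eps,\qquad |g(w)-g(w')|\le C\eps|w-w'|,\qquad \ip w{\bar\mu(hw)}\ge h .
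\]
\end{theorem}

\subsection{Regularity of the Poisson Equation}

When differentiating in the initial point $x\in S$, we extend functions off the sphere through $x\mapsto x/|x|$. All derivatives of this map have dimension-free bounds on $S$.

\begin{lemma}\label{lem:poisson}
Let $G\in\mathcal K$. The following hold for $|z|\le z_0$.
\begin{enumerate}
\item[(a)] If $f(x)=\ip\Xi{x^{\otimes l}}$ with $l\le k$ and $\|\Xi\|_F\le1$, then $\|\D_z^j\mu_z(f)\|\le C$ for $j\le k$.
\item[(b)] There is an $\R^N$-valued $C^3$ function $\phi(x,z)$, bounded by $C$ together with its derivatives of order at most three, such that
\[
\mathcal L_z\phi(\cdot,z)(x)=\bar\mu(z)-x,\qquad \|\D_x\phi(x,z)-2Q_x\|\le C(\beta+|z|+1/N).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X_t^{x,z}$ solve \eqref{eq:frozen} from $x$. An SDE with smooth compactly supported coefficients depends smoothly on its initial point and parameters. Its derivatives have all moments and solve the differentiated equations~\cite[Section 4.6]{Kun}. This applies here because the solution stays on $S$.

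Fix $k+1$ unit directions, each in the $x$ variable or in the $z$ variable. For a nonempty set $I$ of these directions, let $J^I_t\doteq\partial_IX_t^{x,z}$. The chain rule gives
\begin{equation}\label{eq:tangent}
dJ^I=\bigl(-\tfrac\kappa2J^I+\D_x\alpha\,J^I+u^I\bigr)dt-N^{-1/2}\bigl(J^IX^\top+X(J^I)^\top+\Theta^I\bigr)dB,
\end{equation}
where $|J^I_0|\le C$ and $\|\D_x\alpha\|\le C(\beta+|z|)$. The quantity $|u^I|+\|\Theta^I\|_F$ is at most $C$ times a sum of products $\prod_l|J^{I_l}|$. In each product, the $I_l$ are disjoint proper subsets of $I$ that together contain every $x$ direction of $I$. The empty product occurs only if $I$ has no $x$ direction.

For fixed $p\ge2$ and large $N$, It\^o's formula and Young's inequality give
\[
\frac d{dt}\E|J^I|^p\le-\frac{2p}5\,\E|J^I|^p+C_p\,\E\bigl(|u^I|+\|\Theta^I\|_F\bigr)^p ,
\]
since $z_0$ is small. By induction on $|I|$, using H\"older's and Gr\"onwall's inequalities, $\E|J^I_t|^p\le C_p$ for every $I$. Moreover, $\E|J^I_t|^p\le C_pe^{-pt/4}$ if $I$ contains an $x$ direction, because each product then has a decaying factor. Only finitely many $p$ are needed.

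Consequently, for $f$ as in (a), the derivatives of $\E f(X_t^{x,z})$ of order at most $k+1$ are bounded by $C$. Those that involve an $x$ direction are bounded by $Ce^{-t/4}$. This decay and the invariance of $\mu_z$ imply $\E f(X_t^{x,z})\to\mu_z(f)$. The Arzel\`a--Ascoli theorem now gives (a).

For (b), set
\[
\phi(x,z)\doteq\int_0^\infty\!\!\int_S\bigl(\E X_t^{x,z}-\E X_t^{y,z}\bigr)\,\pi(dy)\,dt .
\]
The integrand and its derivatives of order at most three are $O(e^{-t/4})$. For the integrand itself and its pure $z$ derivatives, this follows by integrating one further $x$ derivative along a geodesic from $y$ to $x$. Hence $\phi$ has the stated regularity, and $\mathcal L_z\phi=\int_0^\infty\frac d{dt}\E X_t^{x,z}\,dt=\bar\mu(z)-x$.

Finally, take $I$ to be a single $x$ direction $e$. Then $J_0=Q_xe$ and $u^I=0$. Taking expectations in \eqref{eq:tangent} and integrating over all times gives $\frac\kappa2\D_x\phi\,e=Q_xe+O(\beta+|z|)$.
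\end{proof}

\subsection{Proof of Theorem~\ref{thm:field}}

\begin{proof}
Condition on $G\in\mathcal K$. Define the free energy and its fluctuation by
\[
\Psi(z)\doteq\frac1{2N}\log\int e^{2N(\beta U(x)+\ip zx)}\pi(dx),\qquad \tilde\Psi\doteq\Psi-\E\Psi .
\]
Then $\nabla\Psi=\bar\mu$, and $\E\Psi$ is radial by rotation invariance. Let $\varrho\doteq h+|\bar\mu(0)|\le2$.

We first bound the dependence of $\Psi$ on $G$. For a symmetric tensor $\Xi$ with $\|\Xi\|_F=1$, put $f_\Xi(x)=\ip\Xi{x^{\otimes k}}$. The derivative of $\Psi(z)$ with respect to $G$ in direction $\Xi$ is
\begin{equation}\label{eq:dG}
\partial_\Xi\Psi(z)=\beta N^{-1/2}\mu_z(f_\Xi).
\end{equation}
The Ricci curvature of $S$ is $N-2$, and the Hessian of the log density of $\mu_z$ is $O(Nz_0)$. Thus $\mu_z$ has Bakry--\'Emery curvature at least $N/2$. This implies $\mu_z(|f-\mu_zf|\ge a)\le2e^{-Na^2/4}$ for every $1$-Lipschitz $f$~\cite[Sections 5.4 and 5.7]{BGL}. Use this in the decomposition $\ip xy=\ip{x-\bar\mu}y+\ip{\bar\mu}{y-\bar\mu}+|\bar\mu|^2$. It gives
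\[
\mu_z(f_\Xi)^2\le\|\mu_z(x^{\otimes k})\|_F^2=\iint\ip xy^k\,\mu_z(dx)\,\mu_z(dy)\le C\bigl(|\bar\mu(z)|^2+h^2\bigr)^k .
\]
By Lemma~\ref{lem:poisson}(a), $\bar\mu$ is $C$-Lipschitz. Hence
\begin{equation}\label{eq:fXi}
|\mu_z(f_\Xi)|\le C(\varrho+|z|)^k,\qquad |z|\le z_0 .
\end{equation}

Next we bound $\varrho$. Apply Lemmas~\ref{lem:interp} and~\ref{lem:poisson}(a) to $z\mapsto\mu_z(f_\Xi)$ on the ball of radius $z_0\varrho/2$. The gradient of this function at $0$ is $O(\varrho^{k-1})=O(\varrho)$. By \eqref{eq:dG}, we get $|\nabla_G\ip e{\bar\mu(0)}|\le C\beta N^{-1/2}\varrho$ for every unit $e$. Also $\E\bar\mu(0)=0$. Applying \eqref{eq:moment} with $p=kN$ at each point of a $\frac12$-net of $S$, we obtain
\[
\bigl\||\bar\mu(0)|\bigr\|_{L^{kN}}\le2\cdot5^{1/k}\cdot C\beta\,\|\varrho\|_{L^{kN}}\le\tfrac12\|\varrho\|_{L^{kN}} .
\]
Therefore $\|\varrho\|_{L^{kN}}\le2h$. Now \eqref{eq:moment}, \eqref{eq:dG} and \eqref{eq:fXi} give $\|\tilde\Psi(z)\|_{L^N}\le Ch^k$ for each $|z|\le h$.

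To make this uniform, let $\Psi^*\doteq\sup_{|z|\le h}|\tilde\Psi(z)|$. Lemma~\ref{lem:poisson}(a) gives $\|\D^k\tilde\Psi\|\le C$. By Lemma~\ref{lem:interp},
\begin{equation}\label{eq:Psider}
\sup_{|z|\le h}\|\D^j\tilde\Psi(z)\|\le Ch^{-j}(\Psi^*+h^k),\qquad j=1,2 .
\end{equation}
Let $\mathcal N$ be a $\theta h$-net of the ball, where $\theta$ is a small constant. The case $j=1$ shows that $\Psi^*\le2\max_{\mathcal N}|\tilde\Psi|+h^k$. Since $|\mathcal N|\le C^N$, it follows that $\|\Psi^*\|_{L^N}\le Ch^k$. By Markov's inequality, after enlarging $C$, we have $\Psi^*\le Ch^k$ with probability at least $1-e^{-N}$.

Work on this event. Since $\E\Psi$ is radial, $g(w)=Q_w\nabla\tilde\Psi(hw)$ and $\bar\mu(0)=\nabla\tilde\Psi(0)$. So \eqref{eq:Psider} proves the first two claims, and also $|\bar\mu(0)|\le C\eps$.

For the third claim, differentiate the Poisson equation in $z$ and integrate against $\mu_z$. This yields $\D\bar\mu(z)=\mu_z(\D_x\phi)$. For $|z|\le h$ we have $\mu_z(\ip wx^2)\le|\bar\mu(z)|^2+C/N\le Ch^2$. Hence Lemma~\ref{lem:poisson}(b) gives $\ip w{\D\bar\mu(z)w}\ge3/2$. Integrating from $0$ to $hw$, we get $\ip w{\bar\mu(hw)}\ge3h/2-C\eps\ge h$.
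\end{proof}

The event in Theorem~\ref{thm:field} is rotation invariant. \emph{We condition on it for the rest of the paper.}

\section{Separating the Two Time Scales}\label{sec:scales}

Define the equatorial region
\[
\mathcal B\doteq\Bigl\{(x^1,\dots,x^R,w):|m(w)|<\rho,\ \max_i|m(x^i)|<3\rho h\Bigr\}.
\]
Let $\tau$ be the exit time of Algorithm~1 from $\mathcal B$. Let $\tau_i\doteq\inf\{t:|m(X^i_t)|\ge h/2\}$, so that $\tau\le\tau_i$. The correlation $m=m(X^i_t)$ of a replica has noise rate $(1-m^2)/N$ and drift
\begin{equation}\label{eq:mdrift}
-\tfrac\kappa2m+h\ip{v}{Q_{X^i}W}+s(X^i)(1-m^2)+\beta\ip v{Q_{X^i}\nabla U(X^i)} .
\end{equation}

\subsection{The Replicas Track the Center}

We use two reference processes, both with the same disorder, initial points and Brownian motions as Algorithm~1. The \emph{null system} $(\hat X^i,\hat W)$ is Algorithm~1 with $s$ replaced by $0$. The \emph{free particle} $X^{\circ,i}$ solves \eqref{eq:frozen} with $z=0$. Contractive comparisons with such a particle are also used in~\cite{WDL,Kh}. Put
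\[
r^i_t\doteq\bigl(h^2+|X^i_t-X^{\circ,i}_t|^2\bigr)^{1/2}.
\]

\begin{lemma}\label{lem:free}
The process $r^i$ has drift at most $-r^i/4+2h+|s(X^i)|$ and noise rate at most $C/N$. Moreover, w.o.p., the following hold for all $i$ and $t\le T$.
\begin{enumerate}
\item[(a)] $r^i_t\le16h+4\sup_{u\le t}|s(X^i_u)|$ and $|\hat X^i_t-X^{\circ,i}_t|\le16h$.
\item[(b)] $|m(\hat W_t)|\le h$ and $|\ip v{Q_{X^i_t}\nabla U(X^i_t)}|\le C_1r^i_t$, where $C_1$ depends only on $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
The difference $\xi=X^i-X^{\circ,i}$ has drift $-\frac\kappa2\xi+O(\beta|\xi|)+Q_{X^i}(hW+s(X^i)v)$. Its noise rate is at most $4|\xi|^2/N$. By It\^o's formula, the drift of $r^i$ is at most $-|\xi|^2/(4r^i)+h+|s(X^i)|$. Since $|\xi|^2/r^i\ge r^i-h$, the first assertion follows. Variation of constants and Lemma~\ref{lem:mart}(c) with $a=h$ give the first bound in (a). The second is the case $s=0$.

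Rotating $G$, the initial points and the Brownian motions preserves their joint law and rotates both reference processes. So for fixed $t$, the vectors $\hat W_t$ and $Q_{X^{\circ,i}_t}\nabla U(X^{\circ,i}_t)$ are rotation invariant, and they have norm $O(1)$. By \eqref{eq:cap}, w.o.p.\ their components along $v$ are at most $h/2$ in absolute value on a time grid of mesh $1/N$. These components have drift $O(1)$ and noise rate $O(1/N)$. Lemma~\ref{lem:mart}(b) with $a=h/4$ and $b=1$ therefore bounds them by $h$ at all times. Since $x\mapsto Q_x\nabla U(x)$ is $C$-Lipschitz, (b) follows.
\end{proof}

\begin{lemma}[Tracking]\label{lem:track}
W.o.p., for all $i$ and $t\le\tau_i\wedge T$,
\[
\Bigl|m(X^i_t)-2h\,m(W_t)-\int_0^te^{-(t-u)/2}s(X^i_u)\,du\Bigr|\le\frac{\rho h}4 .
\]
Moreover, w.o.p., if $\tau\le T$ then $|m(W_\tau)|=\rho$.
\end{lemma}

\begin{proof}
Let $y=m(X^i)-2hm(W)$. By \eqref{eq:cap}, w.o.p.\ the system starts in $\mathcal B$ and $|y_0|\le\rho h/20$. Before $\tau_i$ we have $|s(X^i)|\le kK_1h$, so $r^i\le CK_1h$ by Lemma~\ref{lem:free}(a). The drift of $m(W)$ is $O(\eps)$. Hence \eqref{eq:mdrift} and Lemma~\ref{lem:free}(b) give
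\[
dy=\bigl(-\tfrac12y+s(X^i)+O(K_1(\beta+h)h)\bigr)dt+dM,
\]
with noise rate $O(1/N)$. The error in the drift is at most $\rho h/20$ when $\beta_*$ is small. Variation of constants and Lemma~\ref{lem:mart}(c) with $a=\rho h/100$ prove the first claim.

Together with \eqref{eq:small}, that claim gives $|m(X^i_t)|\le(2+\frac14+2\delta)\rho h<3\rho h$ for $t\le\tau\wedge T$. So only the center can cause the exit from $\mathcal B$.
\end{proof}

\subsection{Fluctuations near the Equator}

The center feels the signal at the equator only because $m(X^i)$ fluctuates on the scale $N^{-1/2}=h^2$. The next lemma shows that the disorder cannot suppress these fluctuations.

\begin{lemma}\label{lem:occupation}
Fix $G\in\mathcal K$, any initial state, a replica $i$, and a deterministic time interval $I$ of length $|I|\ge1$. With probability at least $1-e^{-c|I|}$, if $I\subset[0,\tau]$ then
\[
\int_I|m(X^i_t)|^j\,dt\ge c\,|I|\,h^{2j}\qquad\text{for }2\le j\le k .
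\]
\end{lemma}

\begin{proof}
By Jensen's inequality it suffices to treat $j=2$. Modify $s$ by clamping $m$ to $[-3\rho h,3\rho h]$. This does not change the dynamics before $\tau$. By \eqref{eq:small}, the modified drifts are bounded and Lipschitz with constants depending only on $k$. We claim that there is $u_0=u_0(k)\in(0,1)$ such that, from every state in $\mathcal B$,
\begin{equation}\label{eq:unit}
\Prb\Bigl[\int_0^{u_0}m(X^i_u)^2\,du\ge\frac cN\Bigr]\ge\frac14 .
\end{equation}

Let $B^v=\ip v{B^i}$. Run a second copy of the modified system from the same state, with $B^i$ replaced by its reflection $B^i-2B^vv$. The two copies have the same law. Mark the second with primes, and let $\xi^l=X'^l-X^l$ and $\omega=W'-W$. The martingale part of $d\xi^i$ is
\[
N^{-1/2}(Q_{X'^i}-Q_{X^i})\,dB^i-2N^{-1/2}Q_{X'^i}v\,dB^v .
\]
Gr\"onwall's inequality gives $\E|\omega_u|^2+\max_l\E|\xi^l_u|^2\le Cu/N$ for $u\le1$. For $u\le u_0$ and large $N$, we also have $\E\,m(X'^i_u)^2\le Cu_0^2$. Since $\ip v{Q_xv}=1-m(x)^2$, it follows that
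\[
\E\bigl(\ip v{\xi^i_u}+2N^{-1/2}B^v_u\bigr)^2\le Cu_0^3/N,\qquad u\le u_0 .
\]
On the other hand, $\int_0^{u_0}(B^v_u)^2du$ has the law of $u_0^2\int_0^1(B^v_u)^2du$. For small $u_0$, Markov's inequality therefore shows that $\int_0^{u_0}\ip v{\xi^i_u}^2du\ge cu_0^2/N$ with probability at least $1/2$. Since $\ip v{\xi^i}^2\le2m(X^i)^2+2m(X'^i)^2$, this proves \eqref{eq:unit}.

Now take $\lfloor|I|/u_0\rfloor$ consecutive subintervals of $I$ of length $u_0$. Call one successful if the system starts it outside $\mathcal B$, or if the event in \eqref{eq:unit} occurs on it. Each has conditional success probability at least $1/4$ given the past. By Azuma's inequality, at least an eighth of them succeed, except with probability $e^{-c|I|}$.
\end{proof}

\subsection{The Corrected Center}

With $\phi$ from Lemma~\ref{lem:poisson}, define
\[
\psi(x,w)\doteq Q_w\phi(x,hw),\qquad \Gamma(x,w)\doteq\D_x\psi(x,w),\qquad Z_t\doteq W_t+\eps\av_i\psi(X^i_t,W_t).
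\]
We measure the distance between two states of the system by $|w-w'|+\max_i|x^i-x'^i|$. Write $\mathbf B=(B^0,\dots,B^R)$.

\begin{lemma}\label{lem:Z}
We have
\begin{equation}\label{eq:Z}
dZ=\eps\av_i\bigl[s(X^i)\,\Gamma(X^i,W)v\bigr]dt+\eps^2F\,dt+\eps N^{-1/2}\Sigma\,d\mathbf B ,
\end{equation}
where $F$ and $\Sigma$ are functions of the state that do not depend on $s$. The functions $\psi,\Gamma,F,\Sigma$ are bounded by $C_2$ and are $C_2$-Lipschitz, with matrices measured in operator norm and $C_2\ge1$ depending only on $k$. Moreover,
\begin{equation}\label{eq:Gamma}
\Gamma(x,w)v=2Q_wv+O\bigl(\beta+h+|m(x)|\bigr).
\end{equation}
\end{lemma}

\begin{proof}
It\^o's formula and the Poisson equation give
\begin{align}
d\psi(X^i,W)={}&\Bigl(g(W)-Q_WX^i+s(X^i)\Gamma v+\eps\,\D_w\psi\,Q_W\bar X+\tfrac{\sigma^2}{2N}\Delta_w\psi\Bigr)dt\notag\\
&+N^{-1/2}\bigl(\Gamma\,dB^i+\sigma\,\D_w\psi\,Q_W\,dB^0\bigr),\label{eq:psi}
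\end{align}
where $\Delta_w$ is the spherical Laplacian. After averaging over $i$ and multiplying by $\eps$, the term $-Q_WX^i$ cancels the main drift of $W$. This proves \eqref{eq:Z} with
\begin{align*}
F&=\frac{g(W)}\eps-\frac{\kappa\sigma^2}{2\eps^2}W+\av_i\Bigl[\D_w\psi\,Q_W\bar X+\frac{\sigma^2}{2N\eps}\Delta_w\psi\Bigr],\\
\Sigma\,d\mathbf B&=\frac\sigma\eps\bigl(I+\eps\av_i\D_w\psi\bigr)Q_W\,dB^0+\av_i\bigl[\Gamma\,dB^i\bigr].
\end{align*}
For scalar $f$ we have $N^{-1}\Delta_wf=N^{-1}\tr(Q_w\D^2f)-\kappa\,\D f[w]$. So $N^{-1}\Delta_w\psi$ is bounded and Lipschitz by Lemma~\ref{lem:poisson}(b). The remaining bounds follow from that lemma, Theorem~\ref{thm:field}, and $\sigma\le\eps$.
\end{proof}

We will subtract two copies of \eqref{eq:Z}. The following lemma says that, for a short time on the scale $\eps^{-2}$, the difference follows the accumulated signal. Put $L\doteq50C_2$.

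\begin{lemma}[Linear response]\label{lem:response}
There is $c_0\in(0,1/8]$, depending only on $k$, such that the following holds with
\[
T_0\doteq c_0\eps^{-2}.
\]
Let $A$ be a positive, nondecreasing, continuous adapted process, and let $\tau^*$ be a stopping time. Suppose that, up to time $\tau^*$, an $\R^N$-valued process $\zeta$ satisfies
\[
d\zeta=(v+e_t)\,dA+\eta_t\,dt+\eps N^{-1/2}\Sigma_t\,d\mathbf B,
\]
where $|e_t|\le\frac1{10}$, $|\eta_t|\le L(\eps^2+\eps\mathbf 1_{\{t\le10\}})A_t$, and $\|\Sigma_t\|\le LA_t$. Then, for each fixed $t_0\ge0$, with probability at least $1-e^{-N}$,
\[
\bigl|(\zeta_t-A_tv)-(\zeta_{t_0}-A_{t_0}v)\bigr|\le A_t/5\qquad\text{whenever }t_0\le t\le(t_0+T_0)\wedge\tau^* .
\]
\end{lemma}

\begin{proof}
The term $e\,dA$ contributes at most $A_t/10$. The term $\eta\,dt$ contributes at most $L(c_0+10\eps)A_t\le A_t/20$. For the noise, let $M_t=\eps N^{-1/2}\int_{t_0}^tA_u^{-1}\Sigma_u\,d\mathbf B_u$, stopped at $\tau^*$. Each unit projection of $M$ has noise rate at most $L^2\eps^2/N$. By Lemma~\ref{lem:mart}(a) and a $\frac12$-net, $|M|\le1/40$ on $[t_0,t_0+T_0]$ with probability at least $1-e^{-N}$, provided $c_0$ is small. The noise term equals $\int_{t_0}^tA\,dM=A_tM_t-\int_{t_0}^tM\,dA$. As $A$ is nondecreasing, its norm is then at most $A_t/20$.
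\end{proof}

\section{Weak Recovery by the Center}\label{sec:weak}

We now show that the center reaches constant correlation. Note that $T_0\ge c_0N$, so Lemma~\ref{lem:occupation} holds w.o.p.\ on intervals of length $T_0/2$.

\begin{theorem}[Leaving the Equator]\label{thm:weak}
\leavevmode
\begin{enumerate}
\item If $k$ is odd, then w.o.p.\ $\tau\le T_0$ and $m(W_\tau)=\rho$.
\item If $k$ is even, then $\Prb[\tau\ge jT_0]\le N^{1/4}e^{-j/2}+e^{-c'\sqrt N}$ for every integer $1\le j\le T/T_0$, where $c'>0$ depends only on $k$ and $K_1$.
\end{enumerate}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:weak} for Odd $k$}

\begin{proof}
Here $s\ge0$. Let $\hat Z$ be the corrected center of the null system, and put
\[
\zeta\doteq Z-\hat Z,\qquad A_t\doteq h+2\eps\int_0^t\av_is(X^i_u)\,du .
\]
Let $\tau^*$ be the minimum of $\tau$, $T_0$, and the first time at which $|\zeta|\ge2A$ or $\max_i|X^i-\hat X^i|\ge40h$. Up to $\tau^*$, we have $|W-\hat W|\le|\zeta|+C\eps\le3A$, so the two states are within distance $43A$. In $\mathcal B$, \eqref{eq:Gamma} gives $|\Gamma v/2-v|\le C(\beta+h+\rho)\le1/10$.

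Thus Lemma~\ref{lem:response} applies with $t_0=0$ and $\zeta_0=0$. W.o.p.\ it gives $|\zeta_t-(A_t-h)v|\le A_t/5$ for $t\le\tau^*$, and hence $|\zeta_t|\le6A_t/5$. Also $|X^i-\hat X^i|\le36h$ by Lemma~\ref{lem:free}(a) and \eqref{eq:small}. By continuity, $\tau^*=\tau\wedge T_0$. Since $|m(\hat W)|\le h$, we conclude that
\begin{equation}\label{eq:oddW}
m(W_t)\ge\tfrac45A_t-3h,\qquad t\le\tau\wedge T_0 .
\end{equation}

We also need a lower bound on the time average of $m(X^i)$. The bounded process $\ip v{\phi(X^i,hW)}$ has noise rate $O(1/N)$ and drift
\[
\ip v{\bar\mu(hW)}-m(X^i)+s(X^i)\ip v{\D_x\phi\,v}+O(\eps).
\]
The third term is nonnegative in $\mathcal B$. Apply Lemma~\ref{lem:mart}(b) with $a=1$ and $b=h^2$. W.o.p., for all $i$ and all intervals $I\subset[0,\tau\wedge T]$,
\begin{equation}\label{eq:oddX}
\int_Im(X^i_t)\,dt\ge\int_I\ip v{\bar\mu(hW_t)}\,dt-C-Ch^2|I| .
\end{equation}

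Work on these events and on those of Lemma~\ref{lem:occupation} for $[0,T_0/2]$. Suppose for contradiction that $\tau\ge T_0$. That lemma gives
\[
A_{T_0/2}\ge2\eps\cdot kKh^{2-k}\cdot cT_0h^{2k-2}\ge cKh .
\]
Since $K_0$ is large, \eqref{eq:oddW} implies $m(W_t)\ge A_t/2$ on $[T_0/2,T_0]$. On this interval, Theorem~\ref{thm:field} gives
\[
\ip v{\bar\mu(hW_t)}=m(W_t)\ip{W_t}{\bar\mu(hW_t)}+\ip v{g(W_t)}\ge\tfrac12hA_t-Ch^2 .
\]

Put $t_j=(1-2^{-j-1})T_0$ and $I_j=[t_j,t_{j+1}]$, so that $|I_j|=2^{-j-2}T_0$. We claim that $A_{t_j}\ge2^jh$ for all $j\ge0$. This is clear for $j=0$. If it holds for $j$, then $1/|I_j|\le C2^jh^4\le Ch^3A_{t_j}$. Since also $A_{t_j}\ge cKh$, \eqref{eq:oddX} shows that the average of $m(X^i)$ over $I_j$ is at least $hA_{t_j}/4$. As $k-1$ is even, Jensen's inequality yields
\[
A_{t_{j+1}}-A_{t_j}\ge2\eps|I_j|\,kKh\,(2^jh/4)^{k-1}\ge cK\,2^{j(k-2)}h\ge2^jh .
\]
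This proves the claim. It contradicts $A_{t_j}\le2m(W_{t_j})\le2$, so $\tau<T_0$. Finally, $|m(W_\tau)|=\rho$ by Lemma~\ref{lem:track}, and \eqref{eq:oddW} shows that the sign is positive.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak} for Even $k$}

\begin{proof}
Write $W_0=\sin\theta\,v+\cos\theta\,v_\perp$, where $|\theta|\le\pi/2$ and $v_\perp$ is a unit vector orthogonal to $v$ and independent of $\theta$. Run a second copy of Algorithm~1, marked with primes, in which $\theta$ is resampled independently and all other randomness is shared. Given the shared randomness, the two copies are independent and identically distributed. By Jensen's inequality,
\begin{equation}\label{eq:square}
\Prb[\tau\ge jT_0]^2\le\Prb[\tau\wedge\tau'\ge jT_0].
\end{equation}
Let $A_0\doteq|W_0'-W_0|$. The density of $m(W_0)$ is at most $\sqrt N/2$, so
\begin{equation}\label{eq:anti}
\Prb[A_0\le e^{-j}]\le\sqrt N\,e^{-j}.
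\end{equation}
It therefore suffices to show that, w.o.p., $\tau\wedge\tau'\ge jT_0$ implies $A_0\le e^{-j}$.

Condition on $G$ and on the initial states. We may assume that both states lie in $\mathcal B$ and, after relabeling, that $\theta'>\theta$. Put
\[
\xi^i\doteq X'^i-X^i,\qquad\omega\doteq W'-W,\qquad\zeta\doteq Z'-Z .
\]
Then $\xi^i_0=0$ and $|\omega_0-A_0v|\le2\rho A_0$. Hence $|\zeta_0-A_0v|\le A_0/2$.

Write $\gamma^i\doteq s(X'^i)-s(X^i)=p^i\ip v{\xi^i}$, where $p^i$ is the divided difference of $s$ as a function of $m$. For even $k$, we have $(a^{k-1}-b^{k-1})/(a-b)\ge\frac12\max\{|a|,|b|\}^{k-2}$. Together with \eqref{eq:small}, this shows that before $\tau\wedge\tau'$,
\begin{equation}\label{eq:p}
\tfrac k2Kh^{2-k}m(X^i)^{k-2}\le p^i\le\delta,\qquad |s(X^i)|\le6\rho h\,p^i .
\end{equation}
Define
\[
A_t\doteq A_0+2\eps\int_0^t\mathbf 1_{\{u>10\}}\av_i\max\{\gamma^i_u,0\}\,du .
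\]
Let $\tau^*$ be the minimum of $\tau\wedge\tau'\wedge T$ and the first time at which $|\zeta-Av|\ge\frac34A$ or $\max_i|\xi^i|\ge5hA$. Up to $\tau^*$, the Lipschitz bound on $\psi$ gives $|\zeta-\omega|\le C\eps A$. Hence
\begin{equation}\label{eq:omega}
|\omega|\le2A,\qquad \ip v\omega\ge0.24A,\qquad \ip v{Q_{X'^i}\omega}\ge0.24A .
\end{equation}

\emph{The replicas.} Let $y^i=\xi^i/(hA)$. Up to $\tau^*$ we have $|y^i|\le5$ and $\dot A/A=O(\eps h)$. Subtracting the equations of the two copies and using \eqref{eq:small}, we obtain
\[
dy^i=\Bigl(-\tfrac12y^i+A^{-1}Q_{X'^i}\omega+O(\delta+\beta+h)\Bigr)dt+dM^i,
\]
with noise rate $O(1/N)$. Apply variation of constants and Lemma~\ref{lem:mart}(c) with $a=1/200$. W.o.p., for all $i$ and $t\le\tau^*$,
\[
\Bigl|y^i_t-\int_0^te^{-(t-u)/2}A_u^{-1}Q_{X'^i_u}\omega_u\,du\Bigr|\le\frac1{10}.
\]
By \eqref{eq:omega}, this gives $|y^i_t|\le4.1$, and $\ip v{y^i_t}\ge1/3$ when $t\ge10$. So the constraint on $\xi^i$ does not cause the stopping at $\tau^*$, and
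\begin{equation}\label{eq:gamma}
\gamma^i_t\ge\tfrac13p^i_t\,hA_t\ge0,\qquad 10\le t\le\tau^* .
\end{equation}

\emph{Growth.} Apply Lemma~\ref{lem:occupation} to the second half of each window $[lT_0,(l+1)T_0]$. By \eqref{eq:p} and \eqref{eq:gamma}, w.o.p.\ every window contained in $[0,\tau^*]$ satisfies
\begin{equation}\label{eq:growth}
\log\frac{A_{(l+1)T_0}}{A_{lT_0}}\ge c\,\eps h\cdot Kh^{2-k}\cdot T_0h^{2k-4}=cc_0K\ge1 .
\end{equation}

\emph{The centers.} Subtract the two copies of \eqref{eq:Z}. The signal term in $d\zeta$ is
\[
\eps\av_i\Bigl[\gamma^i\,\Gamma(X'^i,W')v+s(X^i)\bigl(\Gamma(X'^i,W')-\Gamma(X^i,W)\bigr)v\Bigr]dt .
\]
Up to $\tau^*$, the states are within distance $3A$. For $t\le10$, the signal term is $O(\eps hA)\,dt$. For $t>10$, \eqref{eq:p} and \eqref{eq:gamma} bound the second summand in the bracket by $C\rho hp^iA\le C\rho\gamma^i$. By \eqref{eq:Gamma}, the signal term then equals $(v+e_t)\,dA$ with $|e_t|\le C(\beta+h+\rho)\le1/10$.

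So Lemma~\ref{lem:response} applies, and w.o.p.\ its conclusion holds on every window. Suppose that $|\zeta-Av|\le A/2$ at time $lT_0$, as is the case for $l=0$. During that window and up to $\tau^*$,
\[
|\zeta_t-A_tv|\le\tfrac12A_{lT_0}+\tfrac15A_t<\tfrac34A_t .
\]
If the window ends by time $\tau^*$, then \eqref{eq:growth} restores the bound $A/2$ at its endpoint, because $\frac1{2e}+\frac15<\frac12$. By induction, $\tau^*=\tau\wedge\tau'\wedge T$.

If $\tau\wedge\tau'\ge jT_0$, it follows that $A_{jT_0}\ge e^jA_0$. But \eqref{eq:omega} gives $0.24A_{jT_0}\le2\rho\le0.2$. Hence $A_0\le e^{-j}$. Combining this with \eqref{eq:square} and \eqref{eq:anti} completes the proof.
\end{proof}

\section{Strong Recovery at the Algorithmic Threshold}\label{sec:strong}

The following is the formal version of Theorems~\ref{thm:one} and~\ref{thm:rev}.

\begin{theorem}[Persistent Strong Recovery without Annealing or Restarts]\label{thm:main}
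For every $k\ge3$ there is $K_0$ such that, for every $K_1\ge K_0$, there are $\beta_*,c'>0$ with the following property. Fix $q\ge k$, let $N$ be sufficiently large, and let $v\in S$ be arbitrary. Run Algorithm~1 with $h=N^{-1/4}$, $\eps=N^{-(k-1)/4}$, $0\le\sigma\le\eps$, $1\le R\le N^q$, and
\[
0<\beta\le\beta_*,\qquad K_0N^{(k-2)/4}\le\beta\lambda\le K_1N^{(k-2)/4}.
\]
For $\iota\in\{\pm1\}$, let $\mathcal E_\iota(t_*)$ be the event that
\[
\min\bigl\{\iota\,m(W_t),\ \iota\,m(X^1_t),\dots,\iota\,m(X^R_t)\bigr\}\ge1-80N^{-(k-2)/4}\qquad\text{for all }t\in[t_*,N^q].
\]
The following bounds hold over the disorder, the initialization and the Brownian motions.
\begin{enumerate}
\item If $k$ is odd and $t_*=N^{(k-1)/2}$, then $\Prb[\mathcal E_{+1}(t_*)]\ge1-e^{-c'\sqrt N}$.
\item If $k$ is even, $\log N\le\ell\le\sqrt N$ and $t_*=\ell N^{(k-1)/2}$, then
\[
\Prb[\mathcal E_{+1}(t_*)\cup\mathcal E_{-1}(t_*)]\ge1-e^{-\ell}-e^{-c'\sqrt N}.
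\]
\end{enumerate}
\end{theorem}

Every $\lambda\ge(K_0/\beta_*)\lalg$ is covered by the choice $\beta=K_0\lalg/\lambda$. The parameters of Theorem~\ref{thm:rev} are admissible, since $R\ge h^{-k}$ gives $\sigma^2=\eps/(hR)\le\eps^2$.

\subsection{The Escape of a Single Replica}

\begin{lemma}\label{lem:escape}
W.o.p., the following holds for every $i$. If $\tau_i\le T$ and $m(X^i_{\tau_i})=h/2$, then $m(X^i_t)\ge1-3h^{k-2}$ for all $t\in[\tau_i+\log N,T]$.
\end{lemma}

\begin{proof}
Write $m=m(X^i)$ and $s=s(X^i)$. Put $\vartheta=4C_1\beta$ and $V=m-\vartheta r^i$. Let $E$ be the set of times at which the second bound of Lemma~\ref{lem:free}(b) holds for replica $i$. W.o.p.\ $E$ contains $[0,T]$. At times in $E$, the contraction of $r^i$ cancels the disorder term in \eqref{eq:mdrift}. So when $m\ge0$, the drift of $V$ is at least
\[
s(1-m^2-\vartheta)-\tfrac12m-2h .
\]
If $h/10\le V\le1/4$, then $V\le m\le1/2$. Also $s/m\ge kK_010^{2-k}\ge50$, since $K_0$ is large. The drift of $V$ is then at least $4V$. Consequently, $\log V$ has drift at least $2$ and noise rate $O(1/(Nh^2))$ in this range.

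At time $\tau_i$, Lemma~\ref{lem:free}(a) gives $r^i\le CK_1h$. Hence $V\ge0.4h>e\cdot h/10$ when $\beta_*$ is small. By Lemma~\ref{lem:ratchet}, w.o.p.\ $m\ge V\ge1/(4e)>1/11$ on $[\tau_i+\frac14\log N,T]$.

Whenever $m\ge1/11$, we have $s\ge2h^{2-k}$, again because $K_0$ is large. By \eqref{eq:mdrift}, the drift of $m$ is at least $s(1-m^2)-1$. If in addition $1-m\ge h^{k-2}$, then $y=-\log(1-m)$ has drift at least $h^{2-k}$ and noise rate at most $2h^{2-k}/N$. Apply Lemma~\ref{lem:ratchet} with $E=\{t:m\ge1/11\}$, $y_-=-2$ and $y_+=\log h^{2-k}$. After one further unit of time, we have $1-m\le eh^{k-2}$ until time $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
For odd $k$, Theorem~\ref{thm:weak} gives $\tau\le t_*/2$ and $m(W_\tau)=\rho$ w.o.p. For even $k$, take $j=\lceil3\ell\rceil$ in that theorem. Then $jT_0\le t_*/2$ and $N^{1/4}e^{-j/2}\le e^{-\ell}$. Together with Lemma~\ref{lem:track}, this gives $\tau\le t_*/2$ and $|m(W_\tau)|=\rho$ with the required probability. For even $k$ the model is unchanged when $v$ is replaced by $-v$, so all our w.o.p.\ statements hold for both signs.

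It thus suffices to prove the following: w.o.p., if $\tau\le t_*/2$ and $m(W_\tau)=\rho$, then $\mathcal E_{+1}(\tau+o(\eps^{-2}))$ occurs.

\emph{The center reaches correlation $1/2$.} Let $\tau^+$ be the first time after $\tau$ at which $m(W)\notin(\rho/2,1/2)$. As long as $m(X^i)\ge-3\rho h$, we have $s(X^i)\ge-\delta\rho h$. Lemma~\ref{lem:track} and continuity therefore give
\begin{equation}\label{eq:lift}
m(X^i_t)\ge2h\,m(W_t)-\tfrac12\rho h\ge\tfrac12\rho h,\qquad \tau\le t\le\tau^+\wedge\tau_i\wedge T .
\end{equation}
In particular, if $\tau_i\le\tau^+\wedge T$, then $m(X^i_{\tau_i})=+h/2$ and Lemma~\ref{lem:escape} applies to replica $i$.

The replicas may escape at different times, so we stop each corrector separately. Define
\[
y_t\doteq m(W_t)+\eps\av_i\ip v{\psi(X^i_{t\wedge\tau_i},W_{t\wedge\tau_i})}=m(W_t)+O(\eps).
\]
By \eqref{eq:psi} and Theorem~\ref{thm:field}, $y$ has noise rate $O(\eps^2/N)$ and drift $\eps\av_id^i_t+O(\eps^2)$, where
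\[
d^i_t=\begin{cases}s(X^i_t)\,\ip v{\Gamma(X^i_t,W_t)v},&t<\tau_i,\\ \ip{Q_{W_t}v}{X^i_t},&t\ge\tau_i .\end{cases}
\]
Let $c_\rho\doteq kK_0(\rho/2)^{k-1}$ and consider $t\in[\tau,\tau^+\wedge T]$. If $t<\tau_i$, then \eqref{eq:Gamma} gives $\ip v{\Gamma v}\ge1$, so $d^i_t\ge c_\rho h$ by \eqref{eq:lift}. If $t\ge\tau_i+\log N$, then Lemma~\ref{lem:escape} gives $d^i_t\ge3/4-o(1)\ge c_\rho h$. In between, $d^i_t\ge-1$.

Apply Lemma~\ref{lem:mart}(b) with $a=h$ and $b=\eps^2$. Since $\eps=o(h)$ and $\eps\log N=o(1)$, we get w.o.p.
\[
m(W_t)\ge\rho+\tfrac12c_\rho\,\eps h\,(t-\tau)-o(1),\qquad \tau\le t\le\tau^+\wedge T .
\]
Therefore $\tau^+-\tau\le1/(c_\rho\eps h)=o(\eps^{-2})$ and $m(W_{\tau^+})=1/2$.

\emph{All replicas escape.} If $\tau_i>\tau^+$, then \eqref{eq:lift} would give $m(X^i_{\tau^+})\ge h-\rho h/2>h/2$, contrary to the definition of $\tau_i$. So $\tau_i\le\tau^+$ for every $i$. By Lemma~\ref{lem:escape},
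\begin{equation}\label{eq:all}
\min_im(X^i_t)\ge1-3h^{k-2},\qquad |\bar X_t-v|^2\le6h^{k-2},\qquad t\in[\tau^++\log N,T].
\end{equation}

\emph{The center follows.} Write $m=m(W)$. Its drift is $O(\eps)$ and its noise rate is $\sigma^2(1-m^2)/N$. By Lemma~\ref{lem:mart}(b) with $a=h$ and $b=\eps$, w.o.p.\ $m\ge0.49$ at time $\tau^++\log N$.

Let $E=\{t:|\bar X_t-v|^2\le6h^{k-2}\}$. At times in $E$ with $-1/2\le m\le1-28h^{k-2}$, the drift of $m$ is at least
\[
\eps\ip{Q_Wv}{\bar X}-\frac{\eps^2}2\ge\frac\eps2\bigl(1-m^2-|\bar X-v|^2-\eps\bigr)\ge\frac\eps8(1-m).
\]
At such times, $-\log(1-m)$ has drift at least $\eps/8$ and noise rate at most $\eps/N$. Apply Lemma~\ref{lem:ratchet} to this process with $y_-=-\log(3/2)$ and $y_+=-\log(28h^{k-2})$, noting that $-\log0.51>y_-+1$. After a further time $O(\eps^{-1}\log N)=o(\eps^{-2})$, we have $1-m(W_t)\le28e\,h^{k-2}\le80h^{k-2}$ until time $T$.

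Together with \eqref{eq:all}, this proves the required statement. Removing the conditioning on the event of Theorem~\ref{thm:field} adds at most $2e^{-N}$ to the failure probability.
\end{proof}

\end{document}
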